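# ON THE SET OF PARAMETERS WHERE POSTERIOR DISTRIBUTIONS CONVERGE SLOWLY

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Consider $n$ independent observations with common distribution $p_\theta$, where $\theta$ ranges over a set $\Theta\subset R^k$ carrying a prior $\mu$. Write $P_{\theta,n}$ for their joint distribution and $F_x$ for the posterior. Refining a theorem of Schwartz [1], LeCam [2] considered a set $C$ which can be tested against $\theta$. He showed that $F_x(C)$ is exponentially small except with exponentially small probability, provided that the Hellinger distance is Lipschitz in $\theta$ and $\mu$ has a continuous positive density. His tool is a bound for the moment of order $\alpha$ of $F_x(C)$ by a Hellinger transform of index $\alpha$. At the end of his proof the testing exponent is divided by $4(2k+1)$.

We ask whether the dimension has to enter in this way and, if so, at how many parameter points. For $\lambda\ge0$ and $0<a\le1$ put

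$$r(\theta,C,\lambda)=\liminf_n\,-\frac1n\log P_{\theta,n}\{F_x(C)\ge\tfrac12e^{-n\lambda}\},$$

$$\varphi(\alpha;t,\theta)=\int p_t^\alpha p_\theta^{1-\alpha},\qquad E_a(\theta,C,\lambda)=\inf_{t\in C}\ \sup_{0<\alpha<a}\,[-\log\varphi(\alpha;t,\theta)-\alpha\lambda].$$

Thus $E_1(\theta,\{t\},0)$ is Chernoff's exponent [3] for testing $p_\theta$ against $p_t$. The answer is given by the number

$$a(d)=\frac{2}{2+k-d},\qquad 0\le d\le k .$$

Suppose that $\Theta$ is a compact convex body, that the Hellinger distance is Lipschitz, and that the prior density is bounded above and away from zero. We prove that **$r\ge E_{a(d)}$ outside a set of $d$-dimensional Hausdorff measure zero.** Conversely, let any set of dimension $d$ be given. One can adjoin to each observation an independent variable, with arbitrarily small Fisher information, so that **$r\le E_{a(d)}$ at every point of that set**, for all open $C$. A single enlarged family attains the bound for all $d$ at once.

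The cause is one observation. It may have probability about $\varepsilon^2$ under $\theta$, be far less rare under $C$, and exclude all other parameters except those within $\varepsilon$ of a $d$-dimensional set. It then multiplies the odds of $C$ by about $\varepsilon^{-(2+k-d)}$.

Later bounds under Hellinger conditions are due to LeCam [4], Ibragimov and Has'minskii [5] and Birgé [6]. Those of Ghosal, Ghosh and van der Vaart [7] use Kullback–Leibler neighborhoods. These works do not seek the best exponent. Shalizi [8] finds the almost sure rate of decrease of $F_x(C)$, which is a different quantity. Hart and Rinott [9] give exact asymptotics for expected posteriors in exponential families. Averaging a testing bound over the prior, as in Kleijn [10], leads to the easy case $d=k$ of our lower bound on $r$. Null sets of atypical parameters are familiar from superefficiency [11], and our construction resembles those used for multifractal functions [12]. We know of no earlier determination of the dimension of the set where a posterior is slow.

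Section II contains four lemmas on Hellinger transforms. Section III bounds the moments of $F_x(C)$ after averaging over $\theta$. Section IV deduces the size of the exceptional set, and Section V proves the converse. Section VI shows that a suitable irregular prior removes the exceptional set altogether.

**II. Hellinger transforms of mixtures.** Densities are taken jointly measurable in the observation and the parameter. The dominating measure is omitted from integrals, $\|\cdot\|$ is the $L_1$-norm, and $0<\alpha<1$.

**Lemma 1.** *If $f,f',g,g'$ are nonnegative with integrals at most one, then*

$$\Big|\int f^\alpha g^{1-\alpha}-\int f'^\alpha g'^{1-\alpha}\Big|\le\|f-f'\|^\alpha+\|g-g'\|^{1-\alpha}.$$

*Proof.* Use $|u^\alpha-v^\alpha|\le|u-v|^\alpha$ and Hölder's inequality. ∎

The next lemma is the known two-sided form of Proposition 1 of [2]; see [13, Chapter 16].

**Lemma 2.** *For $i\le n$ let $\{f_{i,t}\}$ and $\{g_{i,s}\}$ be families of nonnegative functions with integrals at most one. Suppose that $\int f^\alpha g^{1-\alpha}\le\gamma_i$ whenever $f$ is a mixture of the $f_{i,t}$ and $g$ is a mixture of the $g_{i,s}$. If $\pi$ and $\pi'$ have mass at most one, then*

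$$\int\Big[\int\prod_i f_{i,t}(x_i)\,\pi(dt)\Big]^\alpha\Big[\int\prod_i g_{i,s}(x_i)\,\pi'(ds)\Big]^{1-\alpha}\le\prod_i\gamma_i .$$

*Proof.* Fix $x_1,\dots,x_{n-1}$. As a function of $x_n$, each bracket equals the corresponding bracket for $n-1$ variables times a mixture. Integrate in $x_n$ and use induction. ∎

**Lemma 3.** *If $t\mapsto p_t$ is continuous in $L_1$, then $E_a(\theta,C,\lambda)$ is unchanged when $C$ is replaced by its closure.*

*Proof.* Put $f_t(\alpha)=-\log\varphi(\alpha;t,\theta)-\alpha\lambda$ and let $t_i\to t$. It suffices to show that $\limsup_i\sup f_{t_i}\le\sup f_t$. We may assume that $p_t$ and $p_\theta$ are not disjoint. Then $f_t$ is finite, concave and at least $-\lambda$, hence uniformly continuous on $(0,a)$. By Lemma 1, $f_{t_i}\to f_t$ pointwise.

Take the grid $a/m,\dots,(m-1)a/m$, with $m\ge4$. The supremum of a concave function on $(0,a)$ is at most its maximum on the grid plus its largest absolute increment between consecutive grid points. Apply this to $f_{t_i}$, and let $i$ and then $m$ tend to infinity. ∎

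**Lemma 4.** *Let $p,p'$ be probability densities which are not disjoint, and let $E=\sup_{0<\alpha<a}[-\log\int p'^\alpha p^{1-\alpha}-\alpha\lambda]$. For each $\varepsilon>0$ there is a probability density $Q$ such that $\log(Q/p)$ and $\log(Q/p')$ are bounded on $\{Q>0\}$ and*

$$\kappa+a(\ell-\lambda)^+\le E+\varepsilon,\qquad\text{where }\ \kappa=\int Q\log\frac Qp,\quad \ell=\int Q\log\frac p{p'} .$$

*Proof.* This is the usual exponential tilting. Let $A_m=\{pp'>0,\ |\log(p/p')|\le m\}$ and

$$f_m(\alpha)=-\log\int_{A_m}p'^\alpha p^{1-\alpha}-\alpha\lambda,\qquad 0\le\alpha\le a.$$

For large $m$ these functions are smooth. They decrease to a continuous function with maximum $E$, so Dini's theorem gives an $m$ with $\max f_m\le E+\varepsilon$.

Let $\alpha$ maximize $f_m$, and take $Q$ proportional to $p'^\alpha p^{1-\alpha}$ on $A_m$ and zero elsewhere. Then $f_m'(\alpha)=\ell-\lambda$ and $f_m(\alpha)=\kappa+\alpha(\ell-\lambda)$. The derivative can be positive only if $\alpha=a$, and negative only if $\alpha=0$. Hence $\alpha(\ell-\lambda)=a(\ell-\lambda)^+$. ∎

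**III. An inequality for averaged posterior probabilities.** Let $h^2(s,t)=\int(\sqrt{p_s}-\sqrt{p_t})^2$. We use global versions of the assumptions of [2].

(B1) *The set $\Theta\subset R^k$ is compact and convex with nonempty interior, and $h(s,t)\le\sigma|s-t|$ on $\Theta$.*

(B2) *The prior $\mu$ has a Lebesgue density on $\Theta$ which is bounded above and away from zero.*

By (B1), $\|p_s-p_t\|\le2\sigma|s-t|$. The family is therefore dominated and has jointly measurable densities. Put $L_t=\prod_{i\le n}p_t(x_i)$ and $M=\int L_t\,\mu(dt)$. By continuity, $M>0$ almost surely under every $P_{\theta,n}$, and

$$F_x(C)=M^{-1}\int_CL_t\,\mu(dt).$$

Balls $B(s,\delta)$ are closed. By convexity, $B(\theta,\delta)\cap\Theta$ has volume at least a fixed multiple of $\delta^k$ for $\theta\in\Theta$ and $\delta\le1$. The letter $K$ denotes constants which may change from line to line.

For Borel sets $C$ and $V$, let $\Gamma(C,V)$ be the supremum of $\int f^\alpha g^{1-\alpha}$ over mixtures $f$ of $\{p_t:t\in C\}$ and $g$ of $\{p_\theta:\theta\in V\}$. Call a measure $\nu$ *of order $d$* if its mass is at most one and $\nu[B(s,\delta)]\le\delta^d$ for all balls.

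**Proposition 1.** *Assume (B1) and (B2). Let $0\le d\le k$, $0<\alpha<1$ and $\alpha\le a(d)$. If $\nu$ is of order $d$ and carried by $V\subset\Theta$, and if $\gamma\ge\max\{\Gamma(C,V),1/n\}$, then*

$$\int\Big[\int F_x(C)^\alpha\,dP_{\theta,n}\Big]\nu(d\theta)\le Kn^4\gamma^{n-1},$$

*where $K$ depends only on $\Theta$, $\sigma$ and $\mu$.*

*Proof.* We may assume $\gamma\le1$. Put $\Lambda=\int L_\theta\,\nu(d\theta)$ and $N=\int_CL_t\,\mu(dt)$. The quantity to be bounded is $\int\Lambda(N/M)^\alpha$.

Let $u_{\theta,s}=[p_\theta-(1+1/n)p_s]^+$. Where this is positive, $p_\theta-p_s\ge p_\theta/(n+1)$, so that

$$p_\theta-p_s=(\sqrt{p_\theta}-\sqrt{p_s})^2\,\frac{(\sqrt{p_\theta}+\sqrt{p_s})^2}{p_\theta-p_s}\le4(n+1)(\sqrt{p_\theta}-\sqrt{p_s})^2 .$$

Thus $\int u_{\theta,s}\le8n\sigma^2|\theta-s|^2$. Since $0\le p_\theta-u_{\theta,s}\le(1+1/n)p_s$, telescoping the product gives

$$L_\theta\le e\,L_s+\sum_{i=1}^n u_{\theta,s}(x_i)\prod_{l\ne i}p_\theta(x_l).\tag{1}$$

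For an integer $j\ge0$, integrate (1) with $\theta$ distributed according to $\nu$ and $s$ uniform on $B(\theta,2^{-j})\cap\Theta$. The marginal density of $s$ is at most $K2^{jk}\nu[B(s,2^{-j})]\le K2^{j(k-d)}$. By (B2) we obtain

$$\Lambda\le K_12^{j(k-d)}M+\rho_j,\tag{2}$$

where $\rho_j$ comes from the sum in (1) and satisfies $\int\rho_j\le Kn^24^{-j}$.

Apply Lemma 2 to each of the $n$ terms of $\rho_j$. The coordinate which carries $u_{\theta,s}$ contributes at most $(Kn4^{-j})^{1-\alpha}$, by Hölder's inequality. Each other coordinate contributes at most $\gamma$. Since $v\mapsto v^{1-\alpha}$ is subadditive,

$$\int N^\alpha\rho_j^{1-\alpha}\le Kn^2\,4^{-j(1-\alpha)}\gamma^{n-1}.\tag{3}$$

Consider the increasing sets $A_j=\{\Lambda\le2K_12^{j(k-d)}M\}$. On $A_j$,

$$\Lambda(N/M)^\alpha\le K2^{j\alpha(k-d)}N^\alpha\Lambda^{1-\alpha}.$$

Outside $A_j$, (2) gives $\Lambda\le2\rho_j$. By Lemma 2 the integral over $A_0$ is at most $K\gamma^n$. By (3) the integral over $A_{j+1}\setminus A_j$ is at most

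$$Kn^2\gamma^{n-1}\,2^{j[\alpha(k-d)-2(1-\alpha)]}.$$

The condition $\alpha\le a(d)$ says exactly that the last bracket is not positive. Sum over $j<n^2$. Outside $A_{n^2}$, use $N\le M$ to bound the integral by $2\int\rho_{n^2}\le Kn^24^{-n^2}\le Kn^2\gamma^{n-1}$. ∎

**IV. The exceptional set.** Let $\mathcal H^d$ be the $d$-dimensional Hausdorff measure. Since $\mathcal H^0$ is counting measure, "$\mathcal H^0$-almost every" means "every". We use Frostman's lemma [14, Theorem 8.8]: a Borel set of positive $\mathcal H^d$-measure carries a nonzero measure of order $d$.

**Theorem 1.** *Assume (B1) and (B2). Let $0\le d\le k$, $0<\alpha<1$ and $\alpha\le a(d)$. Put $b=\min(\alpha,1-\alpha)$. For $\mathcal H^d$-almost every $\theta$ there is an $n(\theta)$ such that*

$$\int F_x(C)^\alpha\,dP_{\theta,n}\le n^{6+2k/b}\Big[\sup_{t\in C}\varphi(\alpha;t,\theta)+\frac1n\Big]^{n-1}$$

*for all $n\ge n(\theta)$ and all nonempty Borel sets $C$.*

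*Proof.* For each $n$, partition $\Theta$ into at most $Kn^{k/b}$ Borel cells, so small that $\|p_s-p_t\|\le(2n)^{-1/b}$ within each cell. For cells $U$ and $V$ put

$$\gamma_n(U,V)=\inf_{t\in U,\ \theta\in V}\varphi(\alpha;t,\theta)+\frac1n .$$

By Lemma 1, $\Gamma(U,V)\le\gamma_n(U,V)$. Let $V_\theta$ be the cell containing $\theta$, and set

$$G_n(\theta)=\sum_U\gamma_n(U,V_\theta)^{1-n}\int F_x(U)^\alpha\,dP_{\theta,n}.$$

The integrals are continuous in $\theta$, so $G_n$ is Borel.

Let $\nu$ be of order $d$ on $\Theta$. Proposition 1, applied to its restriction to each cell, gives $\int G_n\,d\nu\le Kn^{4+2k/b}$. Hence the Borel set on which $\sum_n n^{-6-2k/b}G_n$ diverges is null for every such $\nu$. By Frostman's lemma it is $\mathcal H^d$-null. Outside it, $G_n(\theta)\le n^{6+2k/b}$ for large $n$.

Finally, $F_x(C)^\alpha$ is at most the sum of $F_x(U)^\alpha$ over the cells which meet $C$. For those cells, $\gamma_n(U,V_\theta)\le\sup_{t\in C}\varphi(\alpha;t,\theta)+1/n$. ∎

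**Corollary 1.** *Assume (B1) and (B2), and let $0\le d\le k$. For $\mathcal H^d$-almost every $\theta$,*

$$r(\theta,C,\lambda)\ge E_{a(d)}(\theta,C,\lambda)$$

*for all Borel sets $C$ and all $\lambda\ge0$.*

*Proof.* Discard the exceptional sets of Theorem 1 for all rational $\alpha<a(d)$. By Lemma 3 we may take $C$ compact. Let $E'<E_{a(d)}(\theta,C,\lambda)$. For each $t\in C$ there is a rational $\alpha<a(d)$ such that $\varphi(\alpha;t,\theta)<e^{-E'-\alpha\lambda}$. By Lemma 1 this inequality persists on a neighborhood of $t$.

Cover $C$ by finitely many such neighborhoods $C_1,\dots,C_m$. If $F_x(C)\ge\frac12e^{-n\lambda}$, then $F_x(C_i)\ge e^{-n\lambda}/2m$ for some $i$. By Markov's inequality and Theorem 1, each of these events has probability at most $e^{-nE'+o(n)}$. ∎

**V. Families which attain the bound.** For a probability measure $\nu$ on $R^k$, let $\underline d(\theta)$ and $\overline d(\theta)$ be the lower and upper limits of $\log\nu[B(\theta,\delta)]/\log\delta$ as $\delta\to0$.

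**Theorem 2.** *Let $\Theta$ be as in (B1), let $\nu$ be a probability measure on $R^k$, and let $\eta>0$. There is a family $\{q_t\}$ of strictly positive distributions on a countable set with the following properties.*

(i) *The map $t\mapsto\sqrt{q_t}$ is continuously differentiable in $\ell_2$, and $\sum q_s\log(q_s/q_t)\le\eta|s-t|^2$.*

(ii) *Let $\{p_t\}$ and $\mu$ satisfy (B1) and (B2), and compute $r$ and $E_a$ for the family $\bar p_t=p_t\otimes q_t$. If $\underline d(\theta)\le d\le k$, then*

$$r(\theta,C,\lambda)\le E_{a(d)}(\theta,C,\lambda)$$

*for all $C$ open in $\Theta$ and all $\lambda\ge0$. If $\overline d(\theta)\le d$, this remains true with the upper limit in the definition of $r$.*

By (i), the family $\{\bar p_t\}$ again satisfies (B1). If $\{p_t\}$ is mutually absolutely continuous and differentiable in quadratic mean with nonsingular information, as in (A4) and (A5) of [2], then so is $\{\bar p_t\}$.

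*Proof.* **Construction.** For integers $j\ge1$ and $0\le i\le(k+1)j$ put

$$G_{j,i}=\{s:\ \nu[B(s,2^{-j})]\ge2^{-i}\}.$$

Smoothing the indicator of a neighborhood of this set gives a smooth function $\xi_{j,i}$ with values in $[0,1]$ and gradient at most $K2^j$, which equals one on $G_{j,i}$ and vanishes at distance more than $2^{-j}$ from it. Where $\xi_{j,i}(s)>0$ we have $\nu[B(s,2^{1-j})]\ge2^{-i}$. Since $\int\nu[B(s,2^{1-j})]\,ds\le K2^{-kj}$, it follows that

$$\operatorname{vol}\{\xi_{j,i}>0\}\le K2^{i-kj}.\tag{4}$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $B(0,1)$ and zero outside $B(0,2)$. Let $Y_j\subset\Theta$ have at most $Kj^k$ points and come within $1/(2j)$ of every point of $\Theta$.

The possible outcomes are the symbol $0$ and the quadruples $\omega=(j,i,y,z)$ with $y,z\in Y_j$. For a small constant $\eta'$ put $w_j=\eta'j^{-2k-7}$ and

$$g_\omega(t)=2^{-j}\xi_{j,i}(t)\,\chi(j(t-y))+\chi(j(t-z))+2^{-j^2},$$

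$$q_t(\omega)=w_j\,g_\omega(t)^2,\qquad q_t(0)=1-\sum_\omega q_t(\omega).$$

**Proof of (i).** For each $j$ there are at most $Kj^{2k+1}$ quadruples. They satisfy $2^{-j^2}\le g_\omega\le3$ and $|\nabla g_\omega|\le Kj$. Hence $q_t(0)\ge\frac12$ when $\eta'$ is small, and

$$\sum_\omega j^2w_j\sup|\nabla g_\omega|^2\le K\eta'.\tag{5}$$

By dominated convergence the vector $v(t)=(\sqrt{q_t(\omega)})_\omega$ is continuously differentiable in $\ell_2$. The remaining coordinate $(1-|v|^2)^{1/2}$ is a smooth Lipschitz function of $v$ on $\{|v|^2\le\frac12\}$.

For positive numbers $u$ and $u'$,

$$u\log(u/u')-u+u'\le K[1+\log^+(u/u')](\sqrt u-\sqrt{u'})^2 .$$

Also $\log[q_s(\omega)/q_t(\omega)]\le Kj^2$ and $q_s(0)/q_t(0)\le2$. Summing over the outcomes and using (5) bounds the Kullback–Leibler number by $K\eta'|s-t|^2$. This proves (i) for small $\eta'$.

**Proof of (ii).** Fix $\theta$, a point $t\in C$ and $\varepsilon>0$, and write $a=a(d)$. It suffices to prove $r\le E+2\varepsilon$, where $E=E_a(\theta,\{t\},\lambda)$. We may assume that $E$ is finite.

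Apply Lemma 4 with $p=\bar p_\theta$ and $p'=\bar p_t$ to obtain $Q$, $\kappa$ and $\ell$. Apply it also to $p_\theta$ and $p_t$ to obtain a density $Q'$, of which we need only the boundedness of its logarithmic ratios. Put $\tau=(\ell-\lambda)^++\varepsilon$.

Since $\underline d(\theta)\le d$, there are infinitely many $j$, with integers $i\le dj+o(j)$, such that $\theta\in G_{j,i}$. Choose $n$ so that

$$n\tau=j(2+k-d)\log2+O(1).$$

If $\overline d(\theta)\le d$, all large $j$ are available, and hence so are all large $n$. In either case $n$ and $j$ have the same order, and

$$2^{-j(2+k-d)}=e^{-n\tau+O(1)},\qquad 4^{-j}=e^{-na\tau+O(1)}.\tag{6}$$

Choose $y,z\in Y_j$ within $1/(2j)$ of $\theta$ and $t$ respectively. Take $n+1$ observations, and require the adjoined component of the last one to equal $\omega=(j,i,y,z)$. Under $\theta$ this has probability at least $w_j4^{-j}$.

Let $L_s$ now denote the density under $s$ of all the remaining components. We study these components under $\mathbb Q=Q^n\otimes Q'$. For $s_0\in\{\theta,t\}$, the ratio $Q/\bar p_{s_0}$ is bounded, so $\int Q\,|\bar p_s/\bar p_{s_0}-1|\le K|s-s_0|$. The same holds for $Q'$. By independence,

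$$\int|L_s/L_{s_0}-1|\,d\mathbb Q\le(1+K|s-s_0|)^{n+1}-1 .\tag{7}$$

The posterior odds of $C$ are $N/N'$, where $N$ and $N'$ are the integrals of $q_s(\omega)L_s\,\mu(ds)$ over $C$ and over $\Theta\setminus C$.

For large $n$, the set $B(t,n^{-2})\cap\Theta$ lies in $C$, and $q_s(\omega)\ge w_j$ on it. By (7) and Markov's inequality, with $\mathbb Q$-probability tending to one,

$$N\ge K^{-1}w_j\,n^{-2k}L_t .\tag{8}$$

For large $j$, the function $\chi(j(s-z))$ vanishes on $\Theta\setminus C$. There we have

$$q_s(\omega)\le2w_j\,[4^{-j}1_T(s)+4^{-j^2}],\qquad T=\{\xi_{j,i}>0\}\cap B(\theta,3/j).$$

The right side of (7), with $s_0=\theta$, is bounded on $T$ and is at most $K^n$ on $\Theta$. Thus (4), (6) and (B2) give

$$\int(N'/L_\theta)\,d\mathbb Q\le Kw_j\,[4^{-j}2^{i-kj}+4^{-j^2}K^n]\le w_j\,e^{-n\tau+o(n)}.$$

Markov's inequality and the law of large numbers now show that, with $\mathbb Q$-probability tending to one,

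$$N'\le w_je^{-n\tau+o(n)}L_\theta,\qquad L_\theta\le e^{n\ell+o(n)}L_t,\qquad \frac{d\mathbb Q}{dP_\theta}\le e^{n\kappa+o(n)}.\tag{9}$$

Here $P_\theta$ is the distribution with density $L_\theta$.

Let $A$ be the event on which (8) and (9) hold. On $A$, for large $n$,

$$N/N'\ge e^{n(\tau-\ell)-o(n)}\ge e^{-n\lambda},$$

and therefore $F_x(C)\ge\frac12e^{-(n+1)\lambda}$. Under $\theta$, the probability that both $A$ and the outcome $\omega$ occur is at least

$$w_j4^{-j}\,\mathbb Q(A)\,e^{-n\kappa-o(n)}=e^{-n(\kappa+a\tau)-o(n)}.$$

By Lemma 4, $\kappa+a\tau\le E+2\varepsilon$. This proves both assertions of (ii). ∎

**Corollary 2.** *Assume (B1) and (B2), and let $S\subset\Theta$ have Hausdorff dimension at most $d\le k$. One can adjoin a family satisfying (i) so that $r\le E_{a(d)}$ at every point of $S$, for all open $C$ and all $\lambda\ge0$. At $\mathcal H^d$-almost every point of $S$ there is equality for all such $C$ and $\lambda$.*

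*Proof.* For each $l\ge1$, cover $S$ by balls of positive radii $\delta_m\le2^{-l}$ with $\sum_m\delta_m^{d+1/l}\le2^{-l}$. Put the mass $\delta_m^{d+1/l}$ at the center of the $m$-th ball. Let $\nu$ be the normalized sum of all these masses. Then $\underline d\le d$ on $S$. Apply Theorem 2 and Corollary 1. ∎

**Remark 1.** One family serves for all $d$. Let $\nu$ be the normalized sum of Lebesgue measure on $\Theta$ and of masses $m^{-k-1}(\log m)^{-2}$ at the points of $m^{-1}Z^k\cap\Theta$, for $m\ge2$.

For $0<d<k$, let $S_d$ be the set of interior points of $\Theta$ lying within $m^{-(k+1)/d}$ of $m^{-1}Z^k$ for infinitely many $m$. Then $\underline d\le d$ on $S_d$. By Jarník's theorem, $\mathcal H^d(S_d)=\infty$; see [15].

Consequently, in the enlarged family, the identity $r=E_{a(d)}$ holds for all open $C$ and all $\lambda$ on a set of infinite $\mathcal H^d$-measure, for each $d\in(0,k)$. At every rational point the limit defining $r$ exists and equals $E_{2/(k+2)}$. At Lebesgue-almost every point it exists and equals $E_1$.

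**Remark 2.** Let $p_t$ be normal with mean $t$ and identity covariance. Take $\lambda=0$ and an open set $C$ at distance $\Delta>0$ from $\theta$. A direct computation with the sample mean gives $r=\Delta^2/2$.

Now adjoin any independent family satisfying (B1). This can only decrease $\varphi$, whose normal factor is $\exp[-\alpha(1-\alpha)|t-\theta|^2/2]$. Corollary 1 therefore gives $r\ge g(k-d)\Delta^2$ at $\mathcal H^d$-almost every $\theta$, where

$$g(c)=\frac18\quad(c\le2),\qquad g(c)=\frac{c}{(c+2)^2}\quad(c\ge2).$$

For the family of Corollary 2, property (i) and Jensen's inequality show that $-\log\varphi$ increases by at most $\eta|t-\theta|^2$. Thus $r\le[g(k-d)+\eta]\Delta^2$ throughout any prescribed set of dimension $d$.

Chernoff's value $\Delta^2/8$ is therefore guaranteed everywhere when $k\le2$. When $k\ge3$ it is guaranteed outside an $\mathcal H^{k-2}$-null set, and it can fail on any set of dimension less than $k-2$. At a single point the exponent can be as small as about $k\Delta^2/(k+2)^2$. A loss of order $k$, as in [2], is thus unavoidable under these assumptions.

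**Remark 3.** The restriction $\alpha<a$ costs something whenever $-\log\varphi-\alpha\lambda$ is still increasing at $a$. Suppose that $p_t$ and $p_\theta$ are Poisson with means in the ratio $R>1$, and that $\lambda=0$. The maximum is at the solution of $R^\alpha=(R-1)/\log R$, which tends to one as $R\to\infty$. So the restriction is effective for every $d<k$ in suitable families.

**VI. A prior with no exceptional point.** Adjoining a variable cannot make an experiment less informative. The loss in Theorem 2 must therefore come from the Bayes procedure. We show that it is tied to the upper bound on the prior density in (B2).

**Theorem 3.** *Let $\Theta$ be a compact metric space and let $t\mapsto p_t$ be continuous in $L_1$. For any prior $\mu$ and any $\eta\in(0,1)$ there is a prior $(1-\eta)\mu+\eta\mu'$ for which $r(\theta,C,\lambda)\ge E_1(\theta,C,\lambda)$ for every $\theta$, every Borel set $C$ and every $\lambda\ge0$.*

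The proof uses the first-order condition for a reverse information projection, as in [16]. It also uses the Fan–Glicksberg theorem [17]: a correspondence from a compact convex subset of a locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.

*Proof.* Consider the closed balls with rational radii and centers in a countable dense set. For such a ball $U$, let $\chi_U$ be continuous with values in $[0,1]$, equal to one on $U$ and zero outside the doubled ball $U^+$.

Let $\iota$ range over the quadruples $(n,\alpha,U,V)$, where $\alpha\in(0,1)$ is rational and $U,V$ are such balls. Choose positive weights $w_\iota=n^{-2}w(\alpha,U,V)$ with sum one. Let $\mathcal K$ be the set of systems $\pi=(\pi_\iota)$ in which $\pi_\iota$ is a probability measure on the ball $V$ of $\iota$. It is convex, and compact for the product of the weak topologies. Put

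$$\mu_\pi=(1-\eta)\mu+\eta\sum_\iota w_\iota\pi_\iota,\qquad N_\iota(\pi)=\int\chi_U(t)L_t\,\mu_\pi(dt),$$

where $L_t$ is the density of $n$ observations. For a probability measure $\pi'$ on $V$ put $L_{\pi'}=\int L_t\,\pi'(dt)$ and

$$H_\iota(\pi,\pi')=\int N_\iota(\pi)^\alpha L_{\pi'}^{1-\alpha}.$$

The integral of a norm-continuous $L_1$-valued function on a compact space depends norm-continuously on a weakly varying probability measure. By Lemma 1, $H_\iota$ is therefore jointly continuous. It is also concave in $\pi'$. The fixed point theorem yields a $\pi\in\mathcal K$ such that $\pi_\iota$ maximizes $H_\iota(\pi,\cdot)$ for every $\iota$. We use the prior $\mu_\pi$, which has full support.

For $\theta\in V$, replace $\pi_\iota$ by $(1-s)\pi_\iota+s\delta_\theta$ and let $s\downarrow0$. By concavity, the difference quotients of the integrand increase as $s$ decreases, and their integrals are not positive. Monotone convergence and Lemma 2 give

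$$\int\big(N_\iota(\pi)/L_{\pi_\iota}\big)^\alpha\,dP_{\theta,n}\le H_\iota(\pi,\pi_\iota)\le\Gamma(U^+,V)^n,$$

with the convention $0/0=0$. The marginal density of the observations is at least $\eta w_\iota L_{\pi_\iota}$. Hence

$$\int F_x(U)^\alpha\,dP_{\theta,n}\le(\eta w_\iota)^{-\alpha}\,\Gamma(U^+,V)^n\qquad\text{for every }\theta\in V.$$

By Lemma 1, $\Gamma(U^+,V)$ tends to $\varphi(\alpha;t,\theta)$ as the two balls shrink to $t$ and $\theta$. The covering argument of Corollary 1 now applies, with $a=1$ and with no point discarded. ∎
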